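# Assisting an Arbitrarily Biased Learner

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods that infer preferences from choices usually assume that better options are chosen more often, or that the human's departures from this rule are known. We show that a robot assisting a human who is still learning needs neither assumption. We work in the assistive multi-armed bandit with binary rewards, where the robot picks the arms and sees the human's suggestions but never a reward. We assume only quantitative forms of two classical laws of learning: success raises and failure lowers the tendency to suggest an arm, and these changes shrink with practice. The human may favor the worst arm forever. A single robot policy recovers all mean rewards from every such human, with no ambiguity of shift or scale, and the same holds in ergodic Markov decision processes. When the $n$th update has order $1/n$, the optimal regret over a known horizon $T$ is $\Theta(\log^3 T)$. With an unknown horizon it is $T/(\log\log T)^{1+o(1)}$. Recovery can fail if the human is already informed, if the robot only watches, or if the updates do not shrink.

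## I. Introduction

Inverse reinforcement learning infers what people want from what they do [1]. This requires a link between values and behavior, since any behavior is compatible with any reward function if the person's biases are unrestricted [2]. The usual link is approximate rationality. Attempts to learn the biases instead have needed further anchoring assumptions, such as near-optimality [3].

Suppose a robot prepares lunch for someone who usually asks for soup. She may enjoy soup most, or she may enjoy salad more and ask for soup out of habit. Counting her requests cannot separate these explanations. But if she is still learning, a good salad makes her slightly more likely to ask for salad, and a bad one makes her slightly less likely. Her habit affects how often she asks, but it does not affect the direction of this change.

The *assistive multi-armed bandit* of Chan, Hadfield-Menell, Srinivasa and Dragan [4] models this interaction. A learning human suggests arms, a robot decides which arm to pull, and only the human sees the reward. Chan et al. prove consistency for noisily greedy humans and optimal regret for win-stay-lose-shift. They find experimentally that a robot with the wrong model of learning can do harm, and they ask which classes of learners one robot policy can assist. Abdel Sadek et al. [5] prove limits on passively inferring a learner's rewards, and ask what is gained by acting.

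We answer these questions for a class of humans whose choices need not favor good arms at all. The class is defined by two principles that Roth and Erev [6] take from the psychology of learning: the *law of effect* and the *law of practice*. The difficulty is that the $n$th pull of an arm moves a choice probability by only about $1/n$. The robot gets one sample from that probability before the next pull moves it again, and $\sum n^{-2}$ is finite. Our robot first pulls one arm until that arm barely teaches the human anything. It then uses this arm to hold her nearly still while it measures the effect of single pulls of another.

Our contributions are as follows: 1) one robot recovers the mean rewards from every human who obeys the two laws at given rates (Theorem 5), also in stateful environments (Theorem 11); 2) for updates of order $1/n$, the optimal regret is $\Theta(\log^3T)$, with a lower bound that holds at every human and every instance with a unique best arm (Theorems 7 and 9); 3) without the horizon, the optimal regret is $T/(\log\log T)^{1+o(1)}$ (Theorem 10); and 4) learning, intervention and shrinking updates are each needed (Section III-A).

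The closest earlier idea is due to Giles and Chan [7]. They observe, in a small example and in simulations, that changes in a learner's behavior can reveal rewards that a stationary demonstrator hides. Their inference uses a specified learning model. Armstrong [8] recovers a binary reinforcement from the sign of a change in action probabilities, in a hierarchy of automata where that change is observed directly. Other work on learning from learners assumes a known algorithm or update rule [9], [10], or recovers the learner's beliefs rather than the true rewards [11]. Regret bounds for related assistance problems give the decision maker either the correct ranking of the empirical means [12] or the rewards themselves [13]. To our knowledge, no earlier result gives reward recovery or sublinear regret from suggestions alone when both the bias and the learning rule are unknown.

## II. A Family of Learners

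### A. The Assistive Bandit

There are $N\ge2$ arms with unknown means $\theta\in(0,1)^N$. Each arm $k$ has an independent stack of Bernoulli($\theta_k$) rewards, and a pull takes the next reward from the stack. In round $t$:

1. The human $H$ draws a suggestion $h_t$ from a distribution $p_t$. This distribution may depend on all earlier suggestions, pulls and rewards, and on a private random seed.
2. The robot $A$ pulls an arm $a_t$, chosen from $h_1,a_1,\dots,a_{t-1},h_t$ and its own randomness.
3. The human observes $a_t$ and its reward $r_t\in\{0,1\}$.

We call the sequence $(h_t,a_t)$ the *record*. The regret is $\bar R(T)=\sum_{t\le T}(\max_k\theta_k-\theta_{a_t})$. Logarithms are natural.

Let $n_k(t)$ be the number of pulls of arm $k$ before round $t$, and let
$$x_k(t)=\frac{1+\text{total reward from these pulls}}{2+n_k(t)}.$$
The human need not compute $x$. If round $t$ is the $n$th pull of arm $a$, then
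$$x_a(t+1)-x_a(t)=\frac{r_t-x_a(t)}{n+2}.\tag{1}$$

### B. The Laws of Effect and Practice

Fix $\eta\in(0,1/4)$ and let $\Theta_\eta=[2\eta,1-2\eta]^N$. Round $t$ is *regular* if $x(t)\in[\eta,1-\eta]^N$.

Let $\ell$ and $u$ be positive nonincreasing functions. We write $H\in\mathcal H(\ell,u)$ if the following holds for every history and seed. Whenever a regular round $t$ is the $n$th pull of arm $a$,
$$(2r_t-1)\big(p_{t+1}(a)-p_t(a)\big)\ge \ell(n),\tag{E}$$
$$\|p_{t+1}-p_t\|_\infty\le u(n).\tag{P}$$
Condition (E) is the law of effect. Condition (P), with $u(n)\to0$, is the law of practice. Neither says which arm the human suggests most often.

### C. Steady Learners

Sample averages and posterior means change by order $1/n$. We call $H$ *$\kappa$-steady*, for $\kappa\ge1$, if in every round and with the same notation,
$$(2r_t-1)\big(p_{t+1}(a)-p_t(a)\big)\ge\frac{|x_a(t+1)-x_a(t)|}{\kappa},\qquad \|p_{t+1}-p_t\|_\infty\le\frac\kappa n,\qquad \min_kp_t(k)\ge\frac1\kappa .$$
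A human is *steady* if she is $\kappa$-steady for some $\kappa$. By (1), a $\kappa$-steady human belongs to $\mathcal H(\ell,u)$ with
$$\ell(n)=\frac{\eta}{3\kappa n},\qquad u(n)=\frac{\kappa}{n}.\tag{2}$$

### D. Examples

Suppose $p_t=q(x(t))$, where $q$ is positive and continuously differentiable on $[0,1]^N$ and $\partial q_a/\partial x_a>0$ for all $a$. This human is steady by compactness. A special case is the biased Boltzmann learner $p_t(k)\propto\exp(\beta_kx_k(t)+b_k)$, with any $\beta_k>0$ and any biases $b_k$.

Thompson sampling with arbitrary Beta priors, with parameters in a bounded subset of $[1,\infty)$, belongs to $\mathcal H(e^{-Cn},C/\sqrt n)$ for some $C$. For (E), a reward moves the Beta$(\alpha,\beta)$ distribution function at $y$ in the required direction by at least $y^\alpha(1-y)^\beta/(\alpha+\beta)$. In a regular round, the largest competing sample lies in a fixed compact subinterval of $(0,1)$ with probability bounded below. For (P), consecutive posteriors in a regular round differ by $O(n^{-1/2})$ in total variation.

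## III. Theoretical Results

### A. Hardness of Assisting a Biased Human

Let $\sigma(y)=1/(1+e^{-y})$, and consider two problems with $N=2$:

- *Unbiased:* $\theta=(2/3,1/2)$ and $p_t(1)=\sigma(x_1(t)-x_2(t))$.
- *Biased:* $\theta=(1/3,1/2)$ and $p_t(1)=\sigma(x_1(t)+1/3-x_2(t))$.

Both humans are steady, and the best arms differ. If they were informed, so that $\theta$ replaced $x(t)$, both would suggest arm 1 independently with probability $\sigma(1/6)$. Every robot would then have linear regret in one of the problems.

When they are learning, the two are still hard to separate. Fix a robot, and let $P$ and $Q$ be the laws of the infinite record in the unbiased and biased problems.

**Lemma 1.** *Let $W=\sum_{t\ge1}(1+n_1(t))^{-3/2}$. For every event $F$, if $P(F\cap\{W<\infty\})>0$ then $Q(F)>0$.*

*Proof.* We use the Komlós–Major–Tusnády theorem [14]. Partial sums $S_n$ of bounded i.i.d. variables with mean $\mu$ and variance $v$ can be coupled with a standard Brownian motion $B$ so that $S_n-n\mu-\sqrt vB(n)=O(\log n)$ almost surely.

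Arm 1 has variance $2/9$ in both problems. Coupling both of its stacks to the same Brownian motion gives partial sums with $S_n-S'_n-n/3=O(\log n)$ almost surely. Use one common stack for arm 2, and condition on all the stacks, denoted $\omega$.

After the same record, with $n=n_1(t)$, the arguments of $\sigma$ in the two problems differ by $O(\log(n+2)/(n+2))$. The KL divergence between the two suggestion distributions is therefore at most $C(\omega)(1+n)^{-3/2}$.

Fix an integer $w$, and stop the record just before the partial sum of $W$ would exceed $w$. This is a stopping time, because $n_1(t)$ is known before round $t$. By the chain rule, the stopped records have divergence at most $C(\omega)w$. Hence $P_\omega\ll Q_\omega$ on events determined by the stopped record, which include $F\cap\{W\le w\}$.

If $Q(F)=0$, then $Q_\omega(F)=0$ for almost every $\omega$, so $P(F\cap\{W\le w\})=0$. Let $w\to\infty$. ∎

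**Proposition 2.** *(i) Suppose the robot only watches, so that $a_t=h_t$. There is $\delta_0>0$ such that every estimator of the best arm, even given the infinite record, errs with probability at least $\delta_0$ in one of the two problems. (ii) No robot has $\bar R(t)/t\to0$ almost surely in both problems.*

*Proof.* (i) Since $p_t(1)\ge\sigma(-1)$, the count $n_1(t)$ grows linearly and $W<\infty$ almost surely. So $P\ll Q$, and their total variation distance is less than one.

(ii) Otherwise $F=\{n_1(t)/t\to1\}$ would have $P(F)=1$ and $Q(F)=0$. But $W<\infty$ on $F$, contradicting Lemma 1. ∎

Without the law of practice, even knowing the human's policy is not enough.

**Proposition 3.** *Let $N=2$ and $0<c\le1/100$. There is a human in $\mathcal H(c\eta/(3n),\,4c)$ for whom every robot, even one that knows her policy and $T$, has $\mathbb E\bar R(T)\ge T/9$ at $\theta=(2/3,1/3)$ or at $\theta=(1/3,2/3)$.*

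*Proof.* Let $d_t\neq0$ be the change in $x_1-x_2$ during round $t$. Set $y_1=0$. Set $y_{t+1}=y_t+d_t$ if $y_td_t\ge0$, and $y_{t+1}=d_t$ otherwise. Thus $y$ is the change in $x_1-x_2$ over its current monotone run, and $|y_t|\le2$.

Let $p_t(1)=1/2+cy_t$. The increment of $y$ has the sign of $d_t$ and size between $|d_t|$ and $4$. This gives (E) and (P).

Put $b_t=1/n$ if round $t$ is the $n$th pull of its arm. Then $|d_t|\le b_t$ and $\sum_tb_t^2\le\pi^2/3$. Let $I_{s,j}$ indicate that $d_s,\dots,d_{s+j}$ have the same sign, so that $y_{t+1}=\sum_{j<t}d_{t-j}I_{t-j,j}$. In every round, each sign has conditional probability at most $2/3$. By Minkowski's inequality,
$$\Big(\mathbb E\sum_ty_t^2\Big)^{1/2}\le\sum_{j\ge0}\Big(\mathbb E\sum_sb_s^2I_{s,j}\Big)^{1/2}\le\sum_{j\ge0}\Big(\frac{\pi^2}3\Big(\frac23\Big)^j\Big)^{1/2}<10 .$$

Compare the record with the one produced when the suggestions are fair coins. The divergence is at most $4c^2\,\mathbb E\sum_ty_t^2\le400c^2$. By Pinsker's inequality and the triangle inequality, the records in the two instances are within total variation $2\sqrt{200}\,c<1/3$. The two expected regrets therefore sum to at least $\frac13\cdot\frac23T$. ∎

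### B. Recovering Rewards from Updates

Assume now that $u(n)\to0$. Fix an integer $m\ge1$ and an accuracy $\epsilon\in(0,\eta]$. The following procedure estimates $\theta_i$ using a *filler* arm $j\ne i$.

**READ$(i,j)$.**

1. Let $n_i$ be the current count of arm $i$. Set $\ell_*=\ell(n_i+m)$ and $L=\lceil4\ell_*^{-2}\log(8/\epsilon)\rceil$.
2. Pull $j$ until its count $n_j$ satisfies $u(n_j)\le\ell_*/(4L)$.
3. Run $m$ trials. In each, pull $j$ for $L$ rounds, pull $i$ once, and pull $j$ for $L$ more rounds. Guess that $i$ paid 1 if the human suggested $i$ more often in the second block than in the first. Otherwise guess 0.
4. Return the average $\hat\theta_i$ of the guesses.

**SURVEY$(g,m,\epsilon)$.** Bring the count of every arm up to at least $m$. Run READ$(g,j)$ for one arm $j\ne g$. Then run READ$(i,g)$ for each $i\ne g$.

A survey is *accurate* if $\|\hat\theta-\theta\|_\infty\le\epsilon$. Let $G_m$ be the event that, for every arm and every $n\ge m$, the average of its first $n$ rewards lies in $[\eta,1-\eta]$. Sample averages form a reverse martingale, so the maximal form of Hoeffding's inequality gives
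$$\Pr(G_m^c)\le2Ne^{-2m\eta^2}\qquad\text{for }\theta\in\Theta_\eta.\tag{3}$$

**Lemma 4.** *Let $H\in\mathcal H(\ell,u)$ and $\theta\in\Theta_\eta$. Start a survey after any history, with arguments determined by that history. The conditional probability that $G_m$ holds and the survey is inaccurate is at most $3Ne^{-m\epsilon^2/8}$. If $m$ and $\epsilon$ are fixed in advance, the survey is inaccurate with probability at most $5Ne^{-m\epsilon^2/8}$.*

*Proof.* Consider a trial of READ$(i,j)$ that pulls $i$ in round $t$. The number of suggestions of $i$ in the second block, minus the number in the first, equals $X+Y$, where
$$X=\sum_{s=t+1}^{t+L}p_s(i)-\sum_{s=t-L}^{t-1}p_s(i)$$
and $Y$ is a sum of $2L$ martingale differences, each with conditional range of length 1. Call the trial *bad* if $|Y|\ge L\ell_*/2$. By the Azuma–Hoeffding inequality, given the history before the trial, it is bad with probability at most $2e^{-L\ell_*^2/4}\le\epsilon/4$.

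On $G_m$ all rounds of the trial are regular, because $x_k$ lies between the sample average and $1/2$. By (P) and step 2, every $p_s(i)$ in the first block is within $\ell_*/4$ of $p_t(i)$. Likewise every $p_s(i)$ in the second block is within $\ell_*/4$ of $p_{t+1}(i)$. By (E), it follows that $(2r_t-1)X\ge L\ell_*/2$. So on $G_m$ the guess equals $r_t$ unless the trial is bad.

By Azuma–Hoeffding again, more than $\epsilon m/2$ trials are bad with probability at most $e^{-m\epsilon^2/8}$. The $m$ rewards being guessed are fresh independent samples. Their average differs from $\theta_i$ by more than $\epsilon/2$ with probability at most $2e^{-m\epsilon^2/2}$. A union bound over the arms proves the first claim, and (3) gives the second. ∎

**Theorem 5.** *Suppose $u(n)\to0$. For all $\epsilon,\delta>0$ there are a fixed finite sequence of pulls and an estimator $\hat\theta$, based only on the suggestions, such that*
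$$\Pr\big(\|\hat\theta-\theta\|_\infty>\epsilon\big)\le\delta\qquad\text{for all }H\in\mathcal H(\ell,u)\text{ and }\theta\in\Theta_\eta .$$
*Consequently, a robot that knows $T$ can achieve $\mathbb E\bar R(T)=o(T)$ uniformly over these humans and instances.*

*Proof.* We may assume $\epsilon\le\eta$. Run one survey with $m=\lceil8\epsilon^{-2}\log(5N/\delta)\rceil$ and apply Lemma 4. Its pulls do not depend on the suggestions, so it has a fixed length $T_0$. Pulling the arm with the best estimate afterwards gives expected regret at most $T_0+(2\epsilon+\delta)T$. Let $\epsilon$ and $\delta$ tend to zero slowly with $T$. ∎

The robot thus recovers the numerical value of every arm without ever estimating the human's bias or learning rule.

*Remark (short-term habits).* Suppose the suggestion probabilities are $p_t+\phi_t$, where $p_t$ obeys (E) and (P), and $\phi_t\in[-1,1]^N$ is a fixed unknown function of the last $J$ pulls and rewards. This allows, for example, playing win-stay-lose-shift a fixed fraction of the time. In a trial, $\phi$ has the same expectation in all but the first $J$ rounds of each block. Its contribution to the difference of counts therefore has mean at most $2J$ in absolute value, and changes by at most $2J$ when one reward changes. By McDiarmid's inequality, Lemma 4 remains true if $L$ is multiplied by a sufficiently large constant times $J^2$.

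### C. Regret with a Known Horizon

We now turn to steady humans, and run the surveys with the rates (2).

#### 1) A robot with regret $O(\log^3T)$

**Lemma 6.** *Suppose $m\le M$ and every arm has at most $M$ pulls when SURVEY$(g,m,\epsilon)$ starts. When it ends, the arms other than $g$ have at most $DM^3$ pulls in total, and all arms together have at most $D^4M^9$. Here $D=c_0N\kappa^4\eta^{-3}\log(8/\epsilon)$ for an absolute constant $c_0$.*

*Proof.* If READ$(i,j)$ starts with $n_i,m\le M'$, then $\ell_*\ge\eta/(6\kappa M')$. Step 2 takes at most $\lceil4\kappa L/\ell_*\rceil$ pulls and step 3 takes $m(2L+1)$. The total is at most $D_0M'^3$, where $D_0\ge1$ is an absolute constant times $\kappa^4\eta^{-3}\log(8/\epsilon)$.

The first read has $M'=M$. After it, each arm other than $g$ has at most $2D_0M^3$ pulls. Each later read therefore takes at most $8D_0^4M^9$ pulls, all but $m$ of them on $g$. Take $D=3ND_0$. ∎

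The $M^9$ pulls cost nothing when $g$ is the best arm. We therefore choose $g$ with a short pilot survey.

**Theorem 7.** *There is a robot, given $N,\kappa,\eta$ and $T$, with the following guarantee. Let $\theta\in\Theta_\eta$ have a unique best arm, ahead of the others by $\Delta$, and put $\epsilon=\min(\eta,\Delta/6)$. Then, for an absolute constant $c$,*
$$\limsup_{T\to\infty}\ \sup_{H\ \kappa\text{-steady}}\ \frac{\mathbb E\bar R(T)}{\log^3T}\le c\,N\kappa^4\eta^{-3}\epsilon^{-6}\log(8/\epsilon).$$
*For any prescribed $f(T)\to\infty$, a robot given only $N$ and $T$ achieves expected regret $O(f(T)\log^3T)$ for every steady human and every $\theta\in(0,1)^N$ with a unique best arm.*

*Proof.* Let $\lambda=\log T$ and $\epsilon_0=\lambda^{-1/40}$. Take $T$ large, so that in particular $\epsilon_0\le\min(\eta,\Delta/20)$. The robot has three stages.

1. Run SURVEY$(1,\lceil\lambda^{1/10}\rceil,\epsilon_0)$. Let $g$ have the largest estimate, and let $d$ be its lead over the next largest. Set $\epsilon_1=\max(\epsilon_0,\min(\eta,d/5))$ and $m_1=\lceil8\lambda/\epsilon_1^2\rceil$.
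2. Run SURVEY$(g,m_1,\epsilon_1)$. If $g$ now leads every other arm by more than $2\epsilon_1$, pull $g$ until the end.
3. Otherwise run SURVEY$(g,\lceil8\lambda/\epsilon_0^2\rceil,\epsilon_0)$, and pull the arm with the largest estimate until the end.

In every stage $D=O(\log\lambda)$ and $m\le9\lambda^{21/20}$. By Lemma 6, for large $T$ the three surveys end by rounds $\lambda$, $\lambda^{10}$ and $\lambda^{91}<T$, respectively.

The last two surveys both have $m\ge\lceil8\lambda/\eta^2\rceil$. Apply (3) at this value, together with the first claim of Lemma 4. With probability at least $1-8N/T$, each of these two surveys is accurate if it is run. The complementary event contributes at most $8N$ to the expected regret. Outside it, the arm finally chosen is the best arm, so the regret is at most $\lambda^{91}$.

The pilot is inaccurate with probability at most $5N\exp(-\lambda^{1/20}/8)$. Multiplied by $\lambda^{91}$, this contributes $o(1)$.

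In the remaining case, $g$ is the best arm and $0.9\Delta\le d\le1.1\Delta$. Hence $\epsilon\le\epsilon_1\le0.22\Delta$. In stage 2 the lead of $g$ is at least $\Delta-2\epsilon_1>2\epsilon_1$, so the robot commits to $g$. All counts before that stage are at most $\lambda\le m_1$. Lemma 6 thus bounds the regret by $Dm_1^3$, which proves the first claim.

For the second, use $\kappa=1/\eta=k_T$, where $k_T\to\infty$ and, for large $T$, $k_T\le\min(\log\lambda,f(T)^{1/14})$. Any fixed steady human and instance are eventually covered. Since $D$ is still polynomial in $\log\lambda$, the argument is unchanged, and it gives regret $O(k_T^{14}\log^3T)$. ∎

#### 2) No robot does better

The exponent 3 has a simple source. The robot needs about $\log T$ rewards from the best arm to confirm it. By then each reward moves the human by about $1/\log T$, so reading one takes about $\log^2T$ rounds on inferior arms.

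To rule out every other strategy, we give each human a *twin* who receives worse rewards from the best arm but behaves almost identically. Fix a $\kappa$-steady $H$ and an instance $\theta$ whose unique best arm is 1. Obtain $\theta'$ by lowering $\theta_1$ to any $\theta_1'\in(0,\max_{k\ne1}\theta_k)$. Let $U$ be the number of pulls of arms other than 1 in the first $T$ rounds.

**Lemma 8.** *There are a $\kappa'$-steady human $H'$ and constants $C,m_0$ with the following property. Fix any robot and any $T$, and let $P$ and $Q$ be the laws of the $T$-round record under $(H,\theta)$ and $(H',\theta')$. For each $m\ge m_0$ there is a probability law $Q_m$ such that*
$$Q\ge\frac{Q_m}{m^2},\qquad \mathrm{KL}(P\,\|\,Q_m)\le C\Big(m+\frac{\mathbb E_PU}{m^2}\Big).$$
*The constant $\kappa'$ depends only on $\kappa$ and $\theta_1'$.*

*Proof.* Set $v=\kappa+2$, $\rho=\min(\theta_1',1-\theta_1')$ and $V=(v+1)/\rho$. We first construct a human $H_m$ for each $m\ge m_0$, where $m_0\ge4\kappa(V+1)$ is an integer chosen below.

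*Construction.* The human $H_m$ runs an internal copy of $H$. She feeds it the true history with one exception: after the $m$th pull of arm 1, she replaces that arm's rewards by private Bernoulli($\theta_1$) draws. Let $q_t$ be the copy's suggestion distribution.

To obey the law of effect, she adds an offset driven by the true rewards. Let $\xi_n=+1$ if the true $n$th reward of arm 1 is 1, and $\xi_n=-1$ otherwise. Put $Z_n=0$ for $n\le m$, and for $n>m$ let
$$Z_n=Z_{n-1}+\xi_nw_n,\qquad w_n=\begin{cases}v&\text{if }\xi_nZ_{n-1}\ge0,\\ V&\text{otherwise.}\end{cases}$$
Thus $Z$ always moves with the true reward, but takes larger steps toward zero. With $z_0=0$, $z_n=Z_n/n$ and unit vectors $e_1,e_2$, she suggests according to
$$p_t=q_t+z_{n_1(t)}(e_1-e_2).$$

Let $\tau$ be the first round, if any, with $|z_{n_1(\tau)}|>1/(4\kappa)$. After round $\tau$ she abandons the copy and uses
$$p_t(k)=p_\tau(k)+\frac{y_k-\bar y}{8\kappa},\qquad y=x(t)-x(\tau),\qquad\bar y=\frac1N\sum_ky_k .$$

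*The human $H_m$ is steady.* Before round $\tau$, pulls of other arms and the first $m$ pulls of arm 1 change $p$ exactly as they change $q$. For these pulls the copy has seen the true rewards of the pulled arm, so the two update conditions are inherited from $H$.

For the $n$th pull of arm 1 with $n>m$, we have
$$z_n-z_{n-1}=\frac{\xi_nw_n-z_{n-1}}n,\qquad |z_{n-1}|\le1 .$$
The copy moves by at most $\kappa/n$. So $p(1)$ moves in direction $\xi_n$ by at least $(v-1-\kappa)/n=1/n$, which exceeds the change in $x_1$. No coordinate moves by more than $(\kappa+V+1)/n$.

Since $m\ge4\kappa(V+1)$, we have $|z|\le1/(2\kappa)$ through round $\tau$, and hence $p_t(k)\ge1/(2\kappa)$. Afterwards $p_t(k)\ge1/(4\kappa)$, all steps are at most $1/n$, and the pulled arm's probability moves with $x_a$ at rate at least $1/(16\kappa)$. So $H_m$ is $\kappa'$-steady with $\kappa'=\max(16\kappa,\kappa+V+1)$.

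*The offset is small.* We use a standard drift argument [15]. The increments of $|Z_n|$ are bounded by $V$. When $|Z_{n-1}|\ge V$, their conditional mean is at most $v-\rho V=-1$. When $|Z_{n-1}|<V$, we have $|Z_n|\le2V$. With $\gamma=1/(2V^2)$, the inequality $e^s\le1+s+s^2$ for $|s|\le1$ gives
$$\mathbb Ee^{\gamma|Z_n|}\le(1-\gamma/2)\,\mathbb Ee^{\gamma|Z_{n-1}|}+3 .$$
Hence $\mathbb Ee^{\gamma|Z_n|}\le6/\gamma$ for all $n$.

Let $E$ be the event that $|z_n|\le1/(4\kappa)$ for all $n$. Its complement has probability at most $(6/\gamma)\sum_{n>m}e^{-\gamma n/(4\kappa)}$. Choose $m_0$ so that this is at most $1/2$. Then, for a constant $C_1$ independent of $m$ and $n$,
$$\mathbb E[z_n^2\mid E]\le C_1/n^2.\tag{4}$$

*The records are close.* Let $Q_m$ be the law of the record under $(H_m,\theta')$, conditioned on $E$. Condition further on a sequence $(\xi_n)_{n>m}$ in $E$. This fixes all the offsets, and the copy is never abandoned.

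Compare the true history under $(H,\theta)$ with the history fed to the copy, including the seeds of $H$ and of the robot in both. Their transition laws differ in only two ways. The first $m$ rewards of arm 1 have mean $\theta_1'$ instead of $\theta_1$. Also, suggestions are drawn from $p_t$ instead of $q_t$, and
$$\mathrm{KL}(q_t\|p_t)\le z_{n_1(t)}^2\Big(\frac1{p_t(1)}+\frac1{p_t(2)}\Big)\le4\kappa z_{n_1(t)}^2 .$$

Apply the chain rule, pass to the record by data processing, and average over $(\xi_n)_{n>m}$ by convexity. Under $P$ the counts do not depend on this sequence, so (4) gives
$$\mathrm{KL}(P\|Q_m)\le m\,\mathrm{kl}(\theta_1,\theta_1')+4\kappa C_1\,\mathbb E_P\sum_{t\le T}\frac{\mathbf 1[n_1(t)>m]}{n_1(t)^2},$$
where kl is the Bernoulli divergence. Rounds that pull arm 1 contribute at most $\sum_{n>m}n^{-2}\le1$ to the sum. The other rounds contribute at most $U/m^2$. This proves the divergence bound.

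*One twin for all horizons.* Let $H'$ privately choose $m\ge m_0$ with probability $m_0/(m(m+1))$, and then act as $H_m$. She is $\kappa'$-steady. Since $\Pr(E)\ge1/2$ and $m_0\ge4$, we have $Q\ge Q_m/m^2$. ∎

A change of measure in the style of Lai and Robbins [16] now gives the lower bound.

**Theorem 9.** *Let $H$ be any steady human and let $\theta\in(0,1)^N$ have a unique best arm. Let $(H',\theta')$ be as in Lemma 8. Suppose a robot, which may know $T$, has expected regret $O(T^{1-\alpha})$ on $(H',\theta')$ for some $\alpha>0$. Then on $(H,\theta)$,*
$$\liminf_{T\to\infty}\frac{\mathbb E\bar R(T)}{\log^3T}>0 .$$

*Proof.* The regret on $\theta$ is at least $\Delta U$, where $\Delta$ is the lead of the best arm. It suffices to consider large $T$ with $\mathbb E_PU\le\log^3T$.

Let $F=\{U\le T/2\}$. Then $P(F)\ge1/2$. On $F$ the regret under $\theta'$ is linear in $T$, so $Q(F)=O(T^{-\alpha})$. Take $m=\lfloor\alpha\log T/(6C)\rfloor$. Then $Q_m(F)=O(m^2T^{-\alpha})$, and data processing gives, for large $T$,
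$$C\Big(m+\frac{\mathbb E_PU}{m^2}\Big)\ge P(F)\log\frac1{Q_m(F)}-\log2\ge\frac\alpha3\log T\ge2Cm .$$
Therefore $\mathbb E_PU\ge m^3$. ∎

The robot of Theorem 7, with constants chosen to cover both $(H,\theta)$ and $(H',\theta')$, attains this order. *The optimal regret is thus $\Theta(\log^3T)$, and a robot that guards against bias pays this price even when the human happens to be unbiased.*

### D. Regret with an Unknown Horizon

Standard bandit algorithms can handle an unknown horizon by restarting. Here the robot cannot restart the human. Once it has exploited an arm for a long time, her responses to that arm are too small to read cheaply.

**Theorem 10.** *(i) There is a robot, given only $N$, with $\mathbb E\bar R(T)=O(T/\log\log T)$ for every steady human and every $\theta\in(0,1)^N$. (ii) For every $\alpha>0$, no robot that is independent of $T$ has $\mathbb E\bar R(T)=O(T/(\log\log T)^{1+\alpha})$ in both Boltzmann problems of Section III-A.*

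*Proof.* (i) Let $M_k=2^{10^k}$, and let epoch $k$ consist of rounds $M_k+1,\dots,M_{k+1}$. At the start of each sufficiently late epoch $k$, independently with probability $2/k$, the robot runs SURVEY$(1,M_k,1/k)$ with $\kappa=k$ and $\eta=1/k$. By Lemma 6, it ends by round $D^4M_k^9\le M_{k+1}$, once $k$ exceeds a threshold depending only on $N$. In all other rounds the robot pulls the best arm according to its latest completed survey, or arm 1 if there is none.

Fix $H$ and $\theta$. Consider a round in a late epoch $k$, and put $j=\lceil\sqrt k\rceil$. For large $k$, all surveys from epoch $j$ onward use valid constants, and they select an optimal arm if accurate. A suboptimal pull then requires one of three events.

- Epoch $k$ contains a survey. This has probability $2/k$.
- Epochs $j,\dots,k-1$ contain no survey. This has probability $\prod_{i=j}^{k-1}(1-2/i)\le(j/k)^2$.
- A survey in those epochs is inaccurate. By Lemma 4, this has probability at most $\sum_{i\ge j}5Ne^{-M_i/(8i^2)}$.

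Each probability is $O(1/k)$. In round $t$ we have $k=\Theta(\log\log t)$, and summing over rounds proves (i).

(ii) Suppose such a robot exists, and let $P,Q,W$ be as in Lemma 1. Put $t_k=\lceil\exp(1.4^k)\rceil$. By Markov's inequality,
$$P\big(n_1(t_k+1)<t_k/2\big)=O(k^{-1-\alpha}).$$
By the Borel–Cantelli lemma, the event $F=\{n_1(t_k+1)\ge t_k/2\text{ for all large }k\}$ has $P(F)=1$.

On $F$, the rounds in $(t_k,t_{k+1}]$ eventually contribute at most $t_{k+1}(t_k/2)^{-3/2}=O(t_k^{-1/10})$ to $W$. So $W<\infty$ on $F$, and Lemma 1 gives $Q(F)>0$.

In the biased problem, $F$ implies $\bar R(t_k)\ge t_k/12$ for all large $k$. Fatou's lemma then gives $\liminf_k\mathbb E_Q\bar R(t_k)/t_k>0$, a contradiction. ∎

## IV. Stateful Environments

Consider a finite Markov decision process with $N\ge2$ actions in each state. Each of its $K$ state-action pairs $(s,a)$ pays a Bernoulli reward with mean $\theta(s,a)\in[2\eta,1-2\eta]$, independently of the transition. Both players see the state.

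We assume that under each of the policies "always action 1" and "always action 2", all expected hitting and return times are at most $\Gamma$. Such a $\Gamma$ exists in every ergodic process, meaning one in which every stationary policy gives an irreducible chain. This includes contextual bandits with finitely many i.i.d. contexts.

The human holds a table $p_t(\cdot\mid s)$ and draws her suggestion from the row of the current state. We define $\mathcal H(\ell,u)$ as before, with pairs in place of arms. Condition (E) applies to the entry of the executed pair, and (P) applies to the whole table.

For example, let the human solve an entropy-regularized Bellman equation with rewards $x(s,a)$ plus any fixed bias. She may use any temperature, any discount below one, and any fixed model of the transitions, right or wrong. Let $\rho_b<1$ be the expected discount factor at her first return to $s$ after action $b$, under her model and policy, counting no return as zero. Differentiating the Bellman equation shows that the derivative of the advantage of $(s,a)$ with respect to $x(s,a)$ is
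$$1-\frac{p(a\mid s)(1-\rho_a)}{\sum_bp(b\mid s)(1-\rho_b)}>0 .$$
Her policy is smooth in $x$, so by compactness she obeys both laws with rates of order $1/n$.

**Theorem 11.** *Suppose $u(n)\to0$, and let $\epsilon,\delta\in(0,1)$. There is a robot, knowing only the state and action sets and $\ell,u,\eta,\Gamma$, that stops almost surely and returns $\hat\theta$ with $\Pr(\|\hat\theta-\theta\|_\infty>\epsilon)\le\delta$ for every $H\in\mathcal H(\ell,u)$. If $1/\ell$ is polynomially bounded and $u(n)=O(n^{-\beta})$ for some $\beta>0$, then with probability at least $1-\delta$ it stops in time polynomial in $K,\Gamma,1/\eta,1/\epsilon$ and $1/\delta$.*

*Proof.* Assume $\epsilon\le\eta$, and set $m=\lceil32\epsilon^{-2}\log(5K/\delta)\rceil$. The robot has three phases. It first executes every pair at least $m$ times, using action 1 to travel. It then reads each pair $(s,a)$ with $a\ne1$, using filler action $b=1$. Finally it reads each pair $(s,1)$, using filler $b=2$.

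To read $(s,a)$, define $\ell_*$ and $L$ as in READ, and let $B=8(2L+2)(\Gamma+1)/\epsilon$. Play $b$ until every pair $(s',b)$ has a count $n$ with $u(n)\le\ell_*/(4B)$. Then run $m$ trials. A trial lasts for $2L+1$ visits to $s$. The robot plays $a$ at the middle visit and $b$ at every other step. It guesses the reward of $(s,a)$ by comparing the suggestions of $a$ at the first $L$ and last $L$ visits.

A trial has conditional expected length at most $(2L+2)(\Gamma+1)$. It is therefore longer than $B$ with probability at most $\epsilon/8$. If it is not longer and its rounds are regular, $p(a\mid s)$ drifts by at most $\ell_*/4$ on each side of the middle visit.

The proof of Lemma 4 now applies to the suggestions made at visits to $s$, with long trials also counted as bad. Each trial is bad with conditional probability at most $3\epsilon/8$. So more than $\epsilon m/2$ trials are bad with probability at most $e^{-m\epsilon^2/32}$. Adding the sampling error and (3), the total failure probability is at most $5Ke^{-m\epsilon^2/32}\le\delta$.

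Within a phase, reading one pair does not change the counts of the other pairs to be read. Given the counts at its start, each phase has finite expected length. Under the stated growth conditions, this length is polynomial in those counts and the parameters. Applying Markov's inequality with probability $\delta/3$ to each phase gives the time bound. ∎

The policy of an informed, unbiased, entropy-regularized planner determines the reward only up to shaping [17]. Theorem 11 recovers the reward itself from a learner who is biased and may be wrong about the dynamics.

## V. Discussion

### A. Summary

A robot can assist a learning human without assuming that she tends to choose well, and without a model of her bias. The laws of effect and practice suffice to recover her mean rewards, in bandits and in ergodic decision processes. For steady learners the optimal regret is $\Theta(\log^3T)$ when the horizon is known, and $T/(\log\log T)^{1+o(1)}$ when it is not.

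### B. Limitations and Future Work

*1) Binary rewards.* Success and failure give all arms a common scale, and some such anchor is needed. If rewards are real numbers of unknown location and the human responds to a sample average plus a bias, a shift in the rewards can be absorbed exactly into the bias.

*2) Other learners.* Condition (E) excludes humans whose choice probabilities ignore most rewards, such as $\epsilon$-greedy and Gittins index players. The law of practice excludes learners whose step size stays constant. We have not tested how well either condition describes people.

*3) Constants.* The bounds match in $T$, but we do not claim that the dependence on $\Delta$, $\kappa$ or $\eta$ is optimal. The surveys are far too long for direct use, and they override the human throughout. Narrower classes that exclude the twins of Lemma 8 may admit smaller regret. The minimax rate over all gaps remains open.

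### C. Closing Remarks

Learning is often treated as an obstacle to preference inference. Our results show that when a person's biases are unknown, learning can be what makes inference possible. They also show that this information becomes more expensive as she gains experience, so a robot should collect it early.
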